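# How to Stop Error Propagation in Tree-Search Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration with a depth-$h$ tree search converges at rate $\gamma^h$, where $\gamma$ is the discount factor. With evaluation error $\epsilon$ and improvement error $\delta$, the best known asymptotic loss is $\frac{2\gamma^h\epsilon+\delta}{(1-\gamma)(1-\gamma^h)}$, due to Efroni, Dalal, Scherrer and Mannor. We show that their algorithms attain this bound, because a search of fixed depth can postpone its plan forever. Our remedy is to let the search stop at an inner node and collect a pessimistic value there. The resulting algorithms keep the rate $\gamma^h$ and return stationary policies with asymptotic loss at most $\frac{\gamma^h(2\epsilon+\delta)}{1-\gamma^h}+\frac{\delta}{1-\gamma}$. This removes a factor $\frac1{1-\gamma}$ from the propagated error. A lower bound for a broad class of depth-$h$ algorithms shows that the dependence on $\epsilon$ is optimal, constant included. Finally, three stored value functions suffice to come within a doubly logarithmic factor of the optimum, which improves on known results even for $h=1$.

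## 1 Introduction

Many Reinforcement Learning (RL) systems choose actions by a tree search over a learned value function, and then fit a new value function to the outcome. Efroni et al. (2019) modeled this loop by two Policy Iteration (PI) schemes, $hm$-PI and $h\lambda$-PI. Both search to depth $h$ and bootstrap an $m$-step return or a $\lambda$-return from the values found at the children of the root. Their main result (Theorem 4 there) gives convergence at rate $\gamma^h$ and

$$\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{2\gamma^h\epsilon+\delta}{(1-\gamma)(1-\gamma^h)}=\frac{1}{1-\gamma}\cdot\frac{\gamma^h(2\epsilon+\delta)}{1-\gamma^h}+\frac{\delta}{1-\gamma}.\tag{1}$$

The same product of two horizons appears in later analyses of lookahead (Winnicki et al. 2021; Protopapas and Barakat 2024). For $h=1$ one factor can be removed, with memory proportional to the horizon (Scherrer and Lesner 2012; Weisz et al. 2022). The resulting loss, of order $\epsilon/(1-\gamma)$, does not benefit from search depth.

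In this work, we remove the leading factor $\frac1{1-\gamma}$ on the right of (1), for all $h$, $m$ and $\lambda$. The algorithms have to change for this, since we prove that (1) can hold with equality. We let every node of the tree keep its stored value when expanding the node gives less. The analysis rests on a condition we call *$h$-stop consistency*.

The table summarizes the results for $\delta=0$, with $H=1/(1-\gamma^h)$. The last column counts the value functions that the search reads.

| Result | Eventual loss | Stored functions |
|---|---|---|
| Efroni et al. (2019), tight by Theorem 3 | $2\gamma^h\epsilon H/(1-\gamma)$ | $1$ |
| Proposition 4 | $2\gamma^h\epsilon H^2$ | $1$ |
| Theorem 7 | $O(\gamma^h\epsilon H\log\log H)$ | $3$ |
| Theorem 7 | $10\gamma^h\epsilon H$ | $\lceil\log_2H\rceil+2$ |
| **Theorem 5** | $2\gamma^h\epsilon H$ | one per iteration |
| Lower bound, Theorem 8 | $2\gamma^h\epsilon H$ | any number |

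For $\gamma=0.97$ and $h=5$, the guarantee drops from about $405\epsilon$ to about $12\epsilon$. The contribution is theoretical, and we report no experiments.

## 2 Preliminaries

We consider a Markov Decision Process (MDP) with finitely many states and actions, rewards in $[R_{\min},R_{\max}]$, and discount factor $\gamma\in(0,1)$. The Bellman operators are $T^\pi v=r^\pi+\gamma P^\pi v$ and $Tv=\max_\pi T^\pi v$. They are monotone $\gamma$-contractions with fixed points $v^\pi$ and $v^*$. Inequalities are component-wise, $\vee$ is the component-wise maximum, and scalars are identified with constant vectors. The $\delta$-greedy policies are

$$\mathcal G^\delta(w)=\{\pi: T^\pi w\ge Tw-\delta\}.$$

We write $E^\pi$ for either of the two partial evaluation operators: $(T^\pi)^m$ with $m\ge1$, or $T^\pi_\lambda=(1-\lambda)\sum_{j\ge0}\lambda^j(T^\pi)^{j+1}$ with $\lambda\in[0,1]$, where $T_1^\pi v=v^\pi$. In this notation, $hm$-PI and $h\lambda$-PI are

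$$\pi_{k+1}\in\mathcal G^\delta(T^{h-1}v_k),\qquad v_{k+1}=E^{\pi_{k+1}}T^{h-1}v_k+\epsilon_k.\tag{2}$$

Throughout, the errors $\epsilon_k$ are arbitrary vectors with $\|\epsilon_k\|_\infty\le\epsilon$, and the choice within $\mathcal G^\delta$ is arbitrary. We abbreviate

$$H=\frac1{1-\gamma^h},\qquad \eta=2\epsilon+\delta,\qquad\bar\delta=\frac\delta{1-\gamma},\qquad\Lambda=2\gamma^h\epsilon H+\bar\delta,$$

and often use the identity $1+\gamma^hH=H$.

A vector $\phi$ is a *subsolution* if $\phi\le T\phi$. In that case $\phi\le v^*$, and $\phi-a$ is a subsolution for every scalar $a\ge0$. We need three elementary facts.

- **(F1)** If $\phi$ is a subsolution and $v\ge\phi-a$ for a scalar $a$, then $T^hv\ge\phi-\gamma^ha$.
- **(F2)** If $v\le T^\pi v$, then $T^\pi v\le E^\pi v\le T^\pi E^\pi v\le v^\pi$.
- **(F3)** There is $\theta\in[0,\gamma]$ such that $E^\pi(v+a)=E^\pi v+\theta a$ for all scalars $a$.

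Fact (F1) follows from monotonicity. For (F2), the sequence $(T^\pi)^jv$ increases to $v^\pi$, the vector $E^\pi v$ is an average or the limit of its terms with $j\ge1$, and $T^\pi$ is affine. In (F3), $\theta$ equals $\gamma^m$ or $\frac{\gamma(1-\lambda)}{1-\gamma\lambda}$.

## 3 Tree Search with Stopping

An ordinary search overwrites the value of each node with the value backed up from its children. We keep the larger of the two. Define

$$Sv=v\vee Tv,\qquad Fv=TS^{h-1}v.$$

A depth-$h$ search with this rule produces $S^{h-1}v$ at the children of the root and $Fv$ at the root. It plans for between $1$ and $h$ steps and collects $v$ where it stops. It expands the same tree as the ordinary search, but also reads $v$ at the inner nodes.

Both operators are monotone and fix $v^*$. Directly from the definitions,

$$Fv\ge T^hv,\qquad F(v+a)\le Fv+a\quad\text{for scalars }a\ge0.\tag{3}$$

## 4 $h$-Stop Consistency

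The following condition plays the role that $h$-greedy consistency has in Efroni et al. (2019).

**Definition 1.** A value function $v$ is *$h$-stop consistent* if $v\le Fv$.

**Remark 1.** By (3), it is enough that $v\le T^hv$. The constant $R_{\min}/(1-\gamma)$ satisfies this. For any $v$, the largest translate of $v$ by a constant that satisfies it is
$$\hat v=v-H\max_s(v-T^hv)(s).$$

Consistency only asks that $v$ be achievable within $h$ steps. The next lemma turns this into a guarantee for a stationary policy (see Appendix A).

**Lemma 1.** *Let $v$ be $h$-stop consistent, $w=S^{h-1}v$, $\pi\in\mathcal G^\delta(w)$ and $y=E^\pi(w-\bar\delta)$. Then $w$, $Fv$ and $y$ are subsolutions, and*
$$Fv-\bar\delta\le y\le v^\pi.$$

As a result, an error in the value function is paid once every $h$ steps rather than at every step (see Appendix B).

**Proposition 2.** *Let $\phi$ be a subsolution and $\phi-a\le v\le\phi$ for a scalar $a$. Set $u=v-\gamma^haH$. Then $\phi-aH\le u\le T^hu$, and every $\pi\in\mathcal G^\delta(S^{h-1}u)$ satisfies*
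$$v^\pi\ge\phi-\gamma^haH-\bar\delta.$$

For example, suppose we are given $v^*$ up to an error $\epsilon$. After subtracting $\epsilon$, the proposition applies with $\phi=v^*$ and $a=2\epsilon$, and yields a loss of at most $\Lambda$. The classical bound for the ordinary search is $\frac{2\gamma^h\epsilon}{1-\gamma}+\bar\delta$.

## 5 A Search of Fixed Depth is Not Sufficient Under Noise

We first show that no analysis of (2) can improve (1).

**Theorem 3.** *For all $\gamma,h,\epsilon,\delta$ and every choice of $m$ or $\lambda$, there are a deterministic MDP with $\max\{h,2\}$ states and a run of (2) in which, for every $k\ge1$,*
$$\|v^*-v^{\pi_k}\|_\infty=\frac{2\gamma^h\epsilon+\delta}{(1-\gamma)(1-\gamma^h)}.$$

*Proof.* Let $\rho=(2\gamma^h\epsilon+\delta)H$, so that
$$-\rho+\gamma^h(\rho+2\epsilon)=-\delta.\tag{4}$$

Suppose first that $h\ge2$. The states are $0,\dots,h-1$. The action 'move' leads from $i$ to $i-1$ modulo $h$ and has reward $0$. State $0$ also has the action 'stay', a self-loop with reward $-\rho$. Then $v^*=0$, and the policy $\pi$ that stays at $0$ has the claimed loss $\rho/(1-\gamma)$.

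Let $\xi$ equal $-\epsilon$ at state $0$, $\epsilon$ at state $1$, and zero elsewhere. Let $v$ be the fixed point of the contraction $v\mapsto E^\pi T^{h-1}v+\xi$. Under $\pi$, states $0$ and $1$ have the same successor, so $(T^\pi w)(1)-(T^\pi w)(0)=\rho$ for every $w$. The same then holds for $E^\pi w$, and therefore $v(1)-v(0)=\rho+2\epsilon$.

Consider the search at state $0$. The action 'move' is followed by $h-1$ forced moves, so its value is $\gamma^hv(0)$. The action 'stay' can be followed by $h-1$ moves, which end at state $1$. By (4), its value is at least
$$-\rho+\gamma^hv(1)=\gamma^hv(0)-\delta.$$
Hence $\pi\in\mathcal G^\delta(T^{h-1}v)$, and $v_k=v$, $\pi_k=\pi$, $\epsilon_k=\xi$ is a run of (2).

For $h=1$, take two states. Each has 'move', leading to the other with reward $0$, and 'stay', with reward $-\rho$. Suppose $v_k(j)-v_k(i)=\rho+2\epsilon$, as we may arrange for $k=0$. By (4), the policy that stays at $j$ and moves at $i$ is $\delta$-greedy. Its loss is $\rho/(1-\gamma)$. Evaluating it with errors $\epsilon$ at $i$ and $-\epsilon$ at $j$ gives $v_{k+1}(i)-v_{k+1}(j)=\rho+2\epsilon$. The argument then repeats with the states exchanged. ∎

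For $h\ge2$, the agent can always justify staying by a plan to leave one step later. The iterates and policies in this example never change. Maximizing or averaging over past iterates, or cycling through past policies, therefore has no effect on it.

## 6 Stop at the Best Stored Value

Changing only the search already helps. The following variant has the same memory and evaluation operator as (2), and it does not use the values of $\epsilon$ and $\delta$ (see Appendix C).

**Proposition 4.** *For any $v_0$, let $w_k=S^{h-1}\hat v_k$, $\pi_{k+1}\in\mathcal G^\delta(w_k)$ and $v_{k+1}=E^{\pi_{k+1}}w_k+\epsilon_k$. Then*
$$\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{2\gamma^h\epsilon}{(1-\gamma^h)^2}+\frac{\delta}{(1-\gamma)(1-\gamma^h)}.$$

This variant restores consistency by a shift in every iteration, and the shifts add up. Algorithm 1 avoids them by searching over the maximum of all estimates obtained so far. It accepts the $m$-step return or $\lambda$-return wherever that exceeds the value of the chosen root action by the margin $\Lambda$.

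> **Algorithm 1: Stop-$hm$-PI and Stop-$h\lambda$-PI**
>
> **Initialize:** an $h$-stop consistent $u_0$ (see Remark 1).
>
> **For** $k=0,1,\dots$
> 1. Compute $w_k=S^{h-1}u_k$ and choose $\pi_{k+1}\in\mathcal G^\delta(w_k)$.
> 2. Set the target $z_k=T^{\pi_{k+1}}w_k\vee(E^{\pi_{k+1}}w_k-\Lambda)$.
> 3. Obtain the noisy estimate $v_{k+1}=z_k-\epsilon+\epsilon_k$.
> 4. Set $u_{k+1}=u_k\vee v_{k+1}$.

As in (2), only noisy estimates pass from one iteration to the next. Under function approximation, $u_k$ is stored as the list $u_0,v_1,\dots,v_k$.

We can now state the main result.

**Theorem 5.** *For all $h\ge1$ and every choice of $m\ge1$ or $\lambda\in[0,1]$, Algorithm 1 satisfies, for every $k\ge0$,*
$$\|v^*-v^{\pi_{k+1}}\|_\infty\le\gamma^{(k+1)h}\|v^*-u_0\|_\infty+\frac{\gamma^h(2\epsilon+\delta)(1-\gamma^{kh})}{1-\gamma^h}+\frac\delta{1-\gamma}.$$
*In particular,*
$$\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{\gamma^h(2\epsilon+\delta)}{1-\gamma^h}+\frac\delta{1-\gamma}.$$

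*Proof.* We first show by induction that every $u_k$ is $h$-stop consistent. Suppose $u_k$ is, and write $\pi=\pi_{k+1}$. Step 3 gives
$$z_k-2\epsilon\le v_{k+1}\le z_k.\tag{5}$$
It therefore suffices to show that $Fu_{k+1}$ dominates $u_k$, $T^\pi w_k$ and $E^\pi w_k-\Lambda$. Since $u_{k+1}\ge u_k$, the first two follow from
$$Fu_{k+1}\ge Fu_k=Tw_k\ge u_k\vee T^\pi w_k.$$

For the third, let $\psi=E^\pi w_k-\bar\delta$. By (F3), $\psi=E^\pi(w_k-\bar\delta)-(1-\theta)\bar\delta$, so $\psi$ is a subsolution by Lemma 1. From (5),
$$u_{k+1}\ge E^\pi w_k-\Lambda-2\epsilon=\psi-2\epsilon H.$$
Applying (3) and (F1) gives
$$Fu_{k+1}\ge T^hu_{k+1}\ge\psi-2\gamma^h\epsilon H=E^\pi w_k-\Lambda.$$
This completes the induction.

Next, (5) and $\pi\in\mathcal G^\delta(w_k)$ give
$$u_{k+1}\ge v_{k+1}\ge Tw_k-\delta-2\epsilon\ge T^hu_k-\eta.\tag{6}$$
Let $d_k=\max_s(v^*-u_k)(s)$. By (6) and (F1) with $\phi=v^*$, we have $d_{k+1}\le\gamma^hd_k+\eta$. Hence
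$$d_k\le\gamma^{kh}\|v^*-u_0\|_\infty+\eta H(1-\gamma^{kh}).\tag{7}$$

Finally, Lemma 1 applied to $u_k$ yields
$$v^*\ge v^{\pi_{k+1}}\ge T^hu_k-\bar\delta\ge v^*-\gamma^hd_k-\bar\delta.$$
Substituting (7) proves the theorem. ∎

**Remark 2.** If $\epsilon=\delta=0$ and $u_0$ is a subsolution, Algorithm 1 coincides with (2). Indeed, $S=T$ on subsolutions, and by Lemma 1 the return is a subsolution that dominates both $T^{\pi_{k+1}}w_k$ and $u_k$.

**Remark 3.** If the search reports the root value $Tw_k$, it can replace $T^{\pi_{k+1}}w_k$ in step 2. The induction is unchanged and (6) holds with $2\epsilon$ in place of $\eta$. The asymptotic bound becomes exactly $\Lambda$.

**Remark 4.** Knowledge of $\epsilon$ and $\delta$ can be traded for a second evaluation and maxima over states. Let $p$ and $q$ be $\epsilon$-accurate estimates of $T^{\pi_{k+1}}w_k$ and $E^{\pi_{k+1}}w_k$. Put $p'=p-\max_s(p-T^{\pi_{k+1}}w_k)(s)$ and $v_{k+1}=p'\vee\hat q$. Then $Fu_k-\eta\le p'\le Fu_k$ and $\hat q\le T^h\hat q\le Fu_{k+1}$. Thus consistency and (6) still hold, and so does Theorem 5.

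## 7 Three Stored Value Functions Are Almost Enough

The list kept by Algorithm 1 grows with $k$. We now show that nearly all of it can be erased. Assume $\eta>0$.

The *memory* is a finite set of value functions. A *step* takes their maximum $u$, computes $w=S^{h-1}u$ and $\pi\in\mathcal G^\delta(w)$, and adds the noisy estimate $x=T^\pi w-\epsilon+\epsilon_k$ to the memory. Thus
$$Fu-\eta\le x\le Fu.\tag{8}$$

Erasures follow the binomial pattern of Bentley and Saxe (1980) and Griewank (1992).

**Definition 2.** $\mathrm{Sweep}(M,L)$ does nothing if $M=0$ or $L=0$. Otherwise it does the following.

1. Run $\mathrm{Sweep}(M,L-1)$.
2. Perform one step, then erase the functions that item 1 added and left in memory.
3. Run $\mathrm{Sweep}(M-1,L)$.

A sweep may be very long, yet what it retains stays close to the maximum of everything it produced (see Appendix D).

**Lemma 6.** *$\mathrm{Sweep}(M,L)$ performs $\binom{M+L}{L}-1$ steps and erases nothing that was in memory before it started. It holds at most $M$ functions of its own before each step and at its end. If $u$ is the maximum of the memory at its end, every function it produced is at most $u+(L-1)\eta$.*

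Algorithm 2 uses sweeps to bring the estimate ever closer to *some* subsolution, which is never computed. With $M=2$, each phase reduces the distance from $N\eta$ to about $\sqrt{2N}\,\eta$. Once the distance is $\eta$, Proposition 2 supplies the policy.

> **Algorithm 2: Stop-PI with bounded memory**
>
> **Initialize:** $M\ge2$, an $h$-stop consistent $u_0$, and $D\ge\max\{\|v^*-u_0\|_\infty,\eta\}$.
>
> 1. Run $\lceil H\ln(D/\eta)\rceil$ iterations of Algorithm 1 with step 4 replaced by $u_{k+1}=v_{k+1}$. Let $x$ be the last $u_k$, and set $N=\lceil2H\rceil$.
> 2. While $N>1$, perform a *phase*:
>    - let $L$ be the least positive integer with $\binom{M+L}{L}>N$;
>    - reset the memory to the single function $x-2\eta H$ and run $\mathrm{Sweep}(M,L)$;
>    - perform one more step, let $x$ be its result, and set $N=L$.
> 3. Return $\pi\in\mathcal G^\delta\big(S^{h-1}(x-\gamma^h\eta H)\big)$.

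**Theorem 7.** *Every search of Algorithm 2 reads at most $M+1$ stored functions. If $J$ is the number of phases, the algorithm uses $O(H\ln(D/\eta)+JMH)$ iterations, and*
$$\|v^*-v^\pi\|_\infty\le(2J+1)\frac{\gamma^h(2\epsilon+\delta)}{1-\gamma^h}+\frac\delta{1-\gamma}.$$
*For $M=2$ we have $J\le2+\lceil\log_2\log_2(2H)\rceil$. For $M=\lceil\log_2(2H)\rceil$ we have $J\le2$.*

*Proof.* We claim that after $j$ phases there is a subsolution $\phi$ with
$$\phi-N\eta\le x\le\phi,\qquad\phi\ge v^*-2j\gamma^h\eta H.\tag{9}$$

For $j=0$, take $\phi=v^*$. In stage 1, $u_k\le v^*$ implies $w_k\le v^*$ and then $u_{k+1}\le z_k\le v^*$. Also $u_0\le Fu_0\le v^*$ by Lemma 1. Inequalities (6) and (7) do not use consistency, so they still hold. Since $\gamma^h\le e^{-1/H}$, they give $v^*-x\le\eta+\eta H\le N\eta$.

Now assume (9) at the start of a phase. Let $x_0=x-2\eta H$, and let $x_1,\dots,x_K$ be the functions produced by the sweep. By Lemma 6, $K\ge N$, so
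$$\phi-(K+2H)\eta\le x_0\le\phi-2\eta H.$$
Each $x_i$ is still in memory when $x_{i+1}$ is produced. Hence (8) and (3) give $x_{i+1}\ge T^hx_i-\eta$. Applying (F1) $K$ times,
$$x_K\ge\phi-\eta H-\gamma^{hK}(K+H)\eta\ge\phi-2\eta H\ge x_0,\tag{10}$$
where we used $\gamma^{hK}\le e^{-K/H}\le H/(K+H)$.

Let $\bar u=x_0\vee\dots\vee x_K$. By (8), $x_i\le F\bar u$ for $i\ge1$, and by (10) the same holds for $i=0$. Thus $\bar u$ is $h$-stop consistent, and $\phi'=F\bar u$ is a subsolution by Lemma 1. Moreover, (10) and (F1) give
$$\phi'\ge T^hx_K\ge\phi-2\gamma^h\eta H.$$

By Lemma 6, the maximum $u$ of the memory after the sweep satisfies $u\le\bar u\le u+(L-1)\eta$. By (3) and (8), the result $x'$ of the last step of the phase obeys
$$\phi'-L\eta\le Fu-\eta\le x'\le Fu\le\phi'.$$
This proves (9) for $j+1$. At termination $N=1$, and Proposition 2 with $a=\eta$ gives the loss bound.

The memory bound follows from Lemma 6. Each phase decreases $N$, because $\binom{M+N-1}{N-1}\ge\binom{N+1}{2}>N$ for $N\ge2$. By the minimality of $L$, the number of steps in a phase is
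$$\binom{M+L}{L}=\frac{M+L}{L}\binom{M+L-1}{L-1}\le(M+1)N=O(MH).$$

To count the phases, let $n_0=1$ and $n_{i+1}=\binom{M+n_i}{M}-1$. A phase that starts with $N\le n_{i+1}$ ends with $N\le n_i$. So $J\le i$ whenever $n_i\ge2H$. We have $n_1=M$ and $n_2=\binom{2M}{M}-1\ge2^M$, which settles the case $M=\lceil\log_2(2H)\rceil$. For $M=2$, we have $n_2=5$ and $n_{i+1}\ge n_i^2/2$. Hence $n_i\ge2\cdot2^{2^{i-2}}$ for $i\ge2$, which gives the stated bound on $J$. ∎

## 8 No Depth-$h$ Scheme Does Better

A lower bound has to restrict what the evaluation stage may be asked. Otherwise, multiplying a target by a large constant would make the noise negligible. We use the following class.

**Definition 3.** Consider a deterministic MDP. The *view* from a state at iteration $k$ records, for each sequence of $h$ actions, the $h$ rewards collected and the values of $v_0,\dots,v_k$ at the states visited. It does not record the names of those states.

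A *depth-$h$ scheme* is a deterministic algorithm that starts from a constant $v_0$ and sees rewards and transitions only through views. In iteration $k$, using the views from all states, it does the following.

1. It proposes a deterministic policy. Each proposed action may be replaced by one with the same successor and a reward lower by at most $\delta$. The result is $\pi_{k+1}$.
2. It selects a formula built from $v_0,\dots,v_k$ using $T,T^{\pi_1},\dots,T^{\pi_{k+1}}$, addition of constants, maxima, minima, convex combinations and limits. It receives the value of this formula, up to an error $\epsilon$, as $v_{k+1}$.

When started from a constant, the schemes (2), Algorithms 1 and 2, and the variant in Remark 3 are all of this form. A scheme may even request $v^*=\lim_nT^nv_0$.

**Theorem 8.** *For every depth-$h$ scheme and every $K\ge1$, there are a deterministic MDP with rewards in $[-\delta,2\epsilon]$ and admissible errors such that $v^*-v^{\pi_k}=\Lambda$ at every state, for all $1\le k\le K$. Every non-stationary or randomized combination of $\pi_1,\dots,\pi_K$ has the same loss.*

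*Proof.* Let $\beta=2\epsilon(1-\gamma)H\le2\epsilon$. The states are the strings $b=(b_0,\dots,b_{h-1})\in\{0,1\}^h$, and the actions are the pairs $(a,f)\in\{0,\dots,K\}\times\{0,1\}$. Each state has a key $\sigma(b)\in\{0,\dots,K\}$, to be chosen later. Action $(a,f)$ earns $\beta b_0-\delta f$ and leads to
$$\big(b_1,\dots,b_{h-1},\mathbf 1\{a=\sigma(b)\}\big).$$
Playing the key is therefore rewarded $h$ steps later, just outside the view.

Call a policy *failing* if it plays $f=1$ and $a\ne\sigma(b)$ at every $b$. All failing policies have the same operator $T^-$, and neither $T$ nor $T^-$ depends on $\sigma$:
$$(Tg)(b)=\beta b_0+\gamma\max_{j\in\{0,1\}}g(b_1,\dots,b_{h-1},j),$$
$$(T^-g)(b)=\beta b_0-\delta+\gamma g(b_1,\dots,b_{h-1},0).$$

Let $\mathcal C$ be the set of vectors that change by at most $\gamma^i\beta$ when bit $i$ is flipped, for every $i$. It contains the constants and is closed under addition of constants, maxima, minima, convex combinations and limits. By the two formulas above, it is also closed under $T$ and $T^-$. Any two entries of a vector in $\mathcal C$ differ by at most $\beta\sum_{i<h}\gamma^i=2\epsilon$. So each such vector is within $\epsilon$ of a constant.

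Simulate $K$ iterations of the scheme. Set $f=1$ in each proposed action, use $T^-$ for each $T^{\pi_k}$, and answer each formula with the constant at the midpoint of its range. Inductively, every formula has its value in $\mathcal C$, so these answers are admissible. In the view from $b$, the reward at time $i<h$ is $\beta b_i-\delta f_i$ and all stored functions are constant. Hence the simulation does not depend on $\sigma$.

At each $b$, the $K$ proposals use at most $K$ of the $K+1$ values of $a$. Let $\sigma(b)$ be an unused one. Then $\pi_1,\dots,\pi_K$ are failing, and the simulation is a true run on this MDP. Any combination of failing policies has value $\beta\sum_{i<h}\gamma^ib_i-\bar\delta$, whereas
$$v^*(b)=\beta\sum_{i<h}\gamma^ib_i+\frac{\gamma^h\beta}{1-\gamma}.$$
The difference is $\Lambda$. ∎

The reward range does not depend on $K$. So no depth-$h$ scheme has a guarantee that tends to less than $\Lambda$ uniformly over MDPs with bounded rewards. By Remark 3, $\Lambda$ is attained, and it is therefore the exact optimum for this class. The asymptotic bound of Theorem 5 exceeds $\Lambda$ by $\gamma^h\delta H\le\bar\delta/h$. It is optimal for $\delta=0$, and within a factor $1+1/h$ of optimal in general.

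## 9 Relation to Existing Work

We begin with bounds for multiple-step greedy methods. Winnicki et al. (2021, Proposition 1) extend (1) to time-dependent errors and apply it to linear function approximation. Protopapas and Barakat (2024) prove an analogous bound for policy mirror descent with lookahead. Both have the denominator $(1-\gamma)(1-\gamma^h)$.

For $\kappa$-greedy policies, whose contraction coefficient is $\xi$, Efroni et al. (2018a, Theorem 9) obtain $\frac{2\xi\epsilon+\delta}{(1-\xi)^2}$. The $\epsilon$-term of Proposition 4 is a finite-depth counterpart of that result. The $\kappa$-PSDP algorithm of Efroni et al. (2018b) pays a single factor $\frac1{1-\xi}$ on the improvement error, using exact evaluation and a non-stationary policy. Both methods solve an infinite-horizon surrogate MDP in each iteration.

For $h=1$, tightness of the classical bound is due to Bertsekas and Tsitsiklis (1996, Example 6.4), Scherrer and Lesner (2012), and Lesner and Scherrer (2015). Theorem 3 borrows the costly self-loop from the first of these. The latter two works achieve the loss $\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^\ell)}$ by cycling through $\ell$ stored policies. For constant $\ell$ this is of order $\epsilon H^2$. Theorem 7 gives order $\epsilon H\log\log H$ with three stored functions and a stationary policy.

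Weisz et al. (2022) obtain a stationary policy with loss $O(\epsilon H)$ at an $H$-fold memory cost, where Theorem 7 needs $O(\log H)$ functions. Their oracle only evaluates the action values of policies, while ours must also fit Bellman backups, so our results do not subsume theirs. Averaging methods (Vieillard et al. 2020) also depend linearly on the horizon, but rely on the sum of all past estimates.

Several ingredients of our algorithms have earlier sources. Lowering an estimate by its error bound and keeping a running maximum is the monotonicity technique of Sidford et al. (2018). For $h=m=1$ and $\delta=0$, Theorem 5 is essentially their argument. Comparing stored and backed-up values inside a search is familiar from heuristic search (Mérő 1984; Bulitko and Lee 2006), and variable horizons are used in predictive control (Michalska and Mayne 1993). The shift in Remark 1 adapts the one in Efroni et al. (2019, Remark 2). To our knowledge, the optimal dependence on the search depth and the memory trade-off of Theorem 7 are new.

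## 10 Summary and Future Work

The bound (1) is exact for $hm$-PI and $h\lambda$-PI, but it is not a limitation of depth-$h$ search. A search that may stop at pessimistic stored values reaches the loss $\frac{2\gamma^h\epsilon}{1-\gamma^h}+\frac{\delta}{1-\gamma}$ at the same rate. No depth-$h$ scheme can guarantee less, even if it is handed $v^*$ up to an error $\epsilon$.

We do not know whether the factor $\log\log H$ is necessary under constant memory. Our analysis, like that of Efroni et al. (2019), also assumes errors bounded in the max norm and exact backups inside the tree. Extending it to weighted norms and to sampled searches is left open.

## Appendix A: Proof of Lemma 1

We first show that $S^{j+1}v=v\vee TS^jv$ for all $j\ge0$. For $j=0$ this is the definition. The sequence $S^jv$ is nondecreasing, so by induction
$$S^{j+1}v=S^jv\vee TS^jv=v\vee TS^{j-1}v\vee TS^jv=v\vee TS^jv.$$

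Taking $j=h-1$ and using $v\le Fv=Tw$ gives
$$w\le Sw=v\vee Tw=Tw.$$
So $w$ is a subsolution, and by monotonicity so is $Fv=Tw$.

Since $\delta+\gamma\bar\delta=\bar\delta$,
$$T^\pi(w-\bar\delta)\ge Tw-\delta-\gamma\bar\delta=Fv-\bar\delta\ge w-\bar\delta.$$
Applying (F2) to $w-\bar\delta$ yields $Fv-\bar\delta\le y\le T^\pi y\le v^\pi$. As $T^\pi y\le Ty$, the vector $y$ is a subsolution. ∎

## Appendix B: Proof of Proposition 2

We have $u\ge\phi-a-\gamma^haH=\phi-aH$. By (F1) and $v\le\phi$,
$$T^hu\ge\phi-\gamma^haH\ge u.$$
Hence $u$ is $h$-stop consistent. Lemma 1 and (3) give $v^\pi\ge T^hu-\bar\delta\ge\phi-\gamma^haH-\bar\delta$. ∎

## Appendix C: Proof of Proposition 4

Let $y_k=E^{\pi_{k+1}}(w_k-\bar\delta)$. By Remark 1, Lemma 1 and (3), $y_k$ is a subsolution and
$$T^h\hat v_k-\bar\delta\le y_k\le v^{\pi_{k+1}}.$$

By (F3), $v_{k+1}$ is a translate of $y_k+\epsilon_k-\epsilon$, which lies between $y_k-2\epsilon$ and $y_k$. By Proposition 2, some translate $u$ of $v_{k+1}$ satisfies $y_k-2\epsilon H\le u\le T^hu$. Since $\hat v_{k+1}$ is the largest translate satisfying the second inequality,
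$$\hat v_{k+1}\ge T^h\hat v_k-\bar\delta-2\epsilon H.$$

Let $d_k=\max_s(v^*-\hat v_k)(s)$. By (F1), $d_{k+1}\le\gamma^hd_k+\bar\delta+2\epsilon H$, so $\limsup_kd_k\le H(\bar\delta+2\epsilon H)$. The loss of $\pi_{k+1}$ is at most $\gamma^hd_k+\bar\delta$. Its limit superior is therefore at most
$$\gamma^hH(\bar\delta+2\epsilon H)+\bar\delta=2\gamma^h\epsilon H^2+H\bar\delta.\qquad∎$$

## Appendix D: Proof of Lemma 6

We use induction on $M+L$. If $M=0$ or $L=0$, no function is produced and all claims hold. Otherwise the number of steps is
$$\left[\tbinom{M+L-1}{L-1}-1\right]+1+\left[\tbinom{M+L-1}{L}-1\right]=\tbinom{M+L}{L}-1.$$
Only functions produced within the sweep are erased. Item 1 holds at most $M$ of them, item 2 leaves one, and item 3 adds at most $M-1$.

For the last claim, let $x'$ be the function produced in item 2. It remains in memory, so $x'\le u$. The functions produced in item 3 satisfy the claim by induction. If $L=1$, item 1 produces nothing and we are done.

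Suppose $L\ge2$, and let $u'$ be the maximum of the memory at the end of item 1. The functions present before the sweep are at most $u'$. By induction, those produced in item 1 are at most $u'+(L-2)\eta$. So throughout item 1, the maximum of the memory is at most $u'+(L-2)\eta$. By (8) and (3), every function $x$ produced in item 1 satisfies
$$x\le Fu'+(L-2)\eta\le x'+(L-1)\eta\le u+(L-1)\eta.\qquad∎$$
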